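# On minimum cardinality branching sets in a branch-and-price algorithm and how to find them in polynomial time

Claude

*Autonomous unpublished manuscript*

**Subject Category**

Integer Programming Algorithms: Column Generation, Branch-and-Price, Complexity of Separation.

## Abstract

A fractional solution of a Dantzig-Wolfe master can be cut off by branching on the total weight of the columns that satisfy a set of component bounds. Vanderbeck (2000) proved that $\lfloor\log f\rfloor+1$ bounds suffice, where $f\ge1$ is the sum of the fractional parts of the solution. To find a smallest set he proposed an enumeration of superpolynomial length. For bounded subsystems and rational solutions, we show that a smallest set can be found in deterministic polynomial time, or in a near-linear number of arithmetic operations with randomization, and that it can be taken to consist of lower bounds. With $N$ fractional columns, a list of at most $1+\frac12N\log N$ candidates contains a smallest set for every choice of weights. This length is optimal when $N$ is a power of two. For basic solutions we prove two further bounds that do not involve $f$. At the root node, one is logarithmic in the average number of nonzero components of a fractional column and the other is doubly logarithmic in the basis determinant. At other nodes, both grow logarithmically with the number of branching constraints. Finally, we compute in polynomial time a sparsest branching hyperplane whose normal vector has entries of absolute value at most $f$.

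## Introduction

Discretizing a bounded subsystem of an integer program produces a master problem with one integer variable for each point of a finite set $Q\subseteq\mathbb N^n$. At a node $u$ of a branch-and-price tree, its linear relaxation reads

$$
[M^u_{LP}]\qquad \min\Big\{\sum_{q\in Q}c_q\lambda_q:\ \sum_{q\in Q}g_j(q)\,\lambda_q\ \gtreqless\ b_j\ \text{ for } j\in J,\quad \lambda\ge0\Big\}.
$$

The rows are the linking constraints, for which $g_j$ is linear, the convexity constraints, and the branching constraints in force at $u$. We scale them so that every $g_j$ is integer valued.

Vanderbeck (2000), extending Vanderbeck and Wolsey (1996), branches on *component bounds*, that is, on conditions $q_i\ge v$ or $q_i<v$. For a set $B$ of such bounds, let $Q(B)$ be the set of columns that satisfy all of them, and let $\lambda(B)=\sum_{q\in Q(B)}\lambda_q$. We say that $B$ *separates* $\lambda$ if $\alpha=\lambda(B)$ is fractional. The current solution then violates the disjunction

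$$
\sum_{q\in Q(B)}\lambda_q\le\lfloor\alpha\rfloor\quad\text{or}\quad\sum_{q\in Q(B)}\lambda_q\ge\lceil\alpha\rceil .
$$

Each bound in $B$ has to be modelled in the pricing problem, so $B$ should be small.

Let $F$ be the set of columns of fractional weight, $N=|F|$, and $f=\sum_q(\lambda_q-\lfloor\lambda_q\rfloor)$. Logarithms are in base 2. Vanderbeck's main result, his Proposition 3, is that some separating set has at most $\delta=\lfloor\log f\rfloor+1$ elements. He notes three limitations:

- The set given by the proof need not be smallest. To obtain a smallest one he enumerates $O((nN)^\delta)$ candidates.
- He warns that more than $\delta$ bounds may be needed if only lower bounds are allowed.
- A single hyperplane can always replace $B$, but he leaves open how to choose a good one.

The cutting stock problem shows a fourth limitation. Its columns are cutting patterns, and a pattern often contains only a few distinct widths. Yet $f$ can grow in proportion to the number of widths in the instance. One would like a guarantee that reflects the size of a pattern.

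For set partitioning masters, two components always suffice (Ryan and Foster 1981). Da Silva and Schouery (2023) extend that rule to cutting stock, and observe that integrality of their pairwise sums no longer implies integrality of $\lambda$. Vanderbeck (2011) arranges component bound sets in a nested partition, so that pricing reduces to several calls to the root oracle with variable bounds. Branching constraints in the master, with the resulting changes to the pricing problem, are supported by the generic solver GCG (Hojny *et al* 2025). Lübbecke and Desrosiers (2005) give further background. We know of no work that improves the bound $\delta$ for general masters or finds a smallest separating set in polynomial time.

We address all four points. Section 1 states the main result and shows that lower bounds alone lose nothing. Section 2 bounds the size of a smallest set at a basic solution, in terms of column sparsity and in terms of the basis determinant. For instance, at a basic root solution of a cutting stock problem, two bounds suffice if patterns contain at most three distinct widths, and three suffice if they contain at most seven. Section 3 gives the algorithms and Section 4 treats hyperplanes.

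The algorithms borrow from other fields. Growing a generating set one factor at a time is the method of Schützenberger (1961) and Tzeng (1992) for weighted automata, of Möller and Buchberger (1982) for ideals of points, and of Raz and Shpilka (2005) for identity testing. Buna-Marginean *et al* (2024) carry it out over the integers and bound the resulting chains of lattices. Our randomized procedure adapts that of Kiefer *et al* (2013) from a field to arithmetic modulo 1. The contributions here are the reduction of branching to these methods, the minimum cost version with its sharp list length, the hardness result, and the bounds of Sections 2 and 4.

## 1 Smallest Separating Sets

For a non-integral $\lambda\in\mathbb Q^Q$, let $\tau=\tau(\lambda)$ be the least cardinality of a separating set. If $f$ is fractional, the empty set separates. The case of interest is therefore that of a positive integer $f$, and then $\tau\ge1$. Our algorithms take as input the columns of $F$ and their weights.

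A function $g:Q\to\mathbb Z$ has *order at most $k$* if it is a sum of integer valued functions, each of which depends on at most $k$ components of $q$. A product of functions of orders at most $k$ and $l$ has order at most $k+l$. The indicator $\chi_B$ of $Q(B)$ has order at most $|B|$. Linking rows have order at most one. So do convexity rows, if we follow Vanderbeck in appending a subsystem indicator to $q$ when there are several distinct subsystems.

We use the following parameters.

- $s$ is the average number of nonzero components of the vectors $q\in F$.
- $d_r$ is the number of rows of $M^u_{LP}$ that are not of order at most $r$, and $d=d_1$. Under component bound branching, $d$ is at most the number of earlier branchings on the path to $u$ that used two or more bounds. At the root, $d=0$.
- $D$ is the least common denominator of the entries of $\lambda$.
- If $\lambda$ is basic, $H$ is an associated basis matrix, slack columns included, and $\Delta=|\det H|$.

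**Proposition 1**
*Let $\lambda$ be a rational feasible solution of $M^u_{LP}$ for which $f$ is a positive integer.*

*(i) A separating set of minimum cardinality $\tau$, consisting of lower bounds only, can be computed in deterministic polynomial time.*

*(ii) We have $\tau\le\lfloor\log f\rfloor+1$. If $\lambda$ is basic, then*

$$
\tau\ \le\ \Big\lfloor\log\,\min\Big\{f,\ \ s+\frac{d+1}2,\ \ \log\Delta+d+1\Big\}\Big\rfloor+1 .
$$

*(iii) One can compute in polynomial time $(\gamma,\gamma_0)\in\mathbb Z^{n+1}$ such that $\sum_{q:\gamma q\ge\gamma_0}\lambda_q$ is fractional, $\gamma$ has exactly $\tau$ nonzero entries, and $|\gamma_i|\le f$ for $i=1,\dots,n$. No hyperplane with a sparser normal vector gives a fractional sum.*

Part (i) follows from Proposition 6, part (ii) from Lemma 3 and Propositions 4 and 5, and part (iii) from Proposition 11. The next two lemmas are used throughout. They hold for every non-integral $\lambda\in\mathbb Q^Q$, feasible or not. We write $[\,\cdot\,]$ for the 0-1 value of a condition. Let $T_F$ be the set of bounds $q_i\ge v$ in which $v$ is a positive value taken by component $i$ on $F$. Thus $|T_F|\le sN$.

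**Lemma 2**
*If $g$ has order at most $k$ and $\sum_q g(q)\lambda_q\notin\mathbb Z$, then some $B\subseteq T_F$ with $|B|\le k$ separates $\lambda$. Hence $T_F$ contains a separating set of cardinality $\tau$, and $\sum_qg(q)\lambda_q\in\mathbb Z$ for every $g$ of order at most $\tau-1$.*

**Proof**
We may assume that $g$ depends only on the subvector $q_I$, where $|I|\le k$. Summing over the values $y$ taken by $q_I$ on $Q$, we have

$$
g(q)=\sum_y g(y)\prod_{i\in I}\big([q_i\ge y_i]-[q_i\ge y_i+1]\big).
$$

After expansion, $g$ is an integer combination of functions $\chi_B$, each involving at most $k$ lower bounds. One of these sets must separate $\lambda$. Now $\lambda(B)$ modulo 1 depends only on $Q(B)\cap F$, which is nonempty. We may therefore delete the bounds with threshold zero and raise each other threshold to the first value, at or above it, that occurs on $F$. For the second sentence, take $g=\chi_B$ with $B$ a smallest separating set, and use the minimality of $\tau$. ∎

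Thus a restriction to lower bounds never increases the number of bounds required. Moreover, a disjunction on $\sum_q g(q)\lambda_q$ with $g$ integer valued cannot cut off $\lambda$ if $g$ reads fewer than $\tau$ components.

The second lemma is a version modulo 1 of the support bound for null designs of Frankl and Pach (1983).

**Lemma 3**
*Let $B$ be a separating set of cardinality $\tau$. For $S\subseteq B$, let $B^S$ be obtained by complementing the bounds in $S$. Then*

$$
\lambda(B^S)\equiv(-1)^{|S|}\lambda(B)\pmod 1 .
$$

*Consequently $N\ge2^\tau$, and $f\ge2^{\tau-1}$ if $\tau\ge1$.*

**Proof**
Expand $\prod_{\beta\in S}(1-\chi_\beta)\prod_{\beta\in B\setminus S}\chi_\beta$. Every term other than $(-1)^{|S|}\chi_B$ involves fewer than $\tau$ bounds, and so has integer weight. This proves the congruence.

The $2^\tau$ sets $Q(B^S)$ are disjoint and have fractional weights, so each meets $F$. Let $\phi$ be the fractional part of $\lambda(B)$. If $\tau\ge1$, half of these sets contribute at least $\phi$ each to $f$, and the others at least $1-\phi$ each. ∎

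## 2 Bounds at a Basic Solution

### 2.1 A bound based on the sparsity of the columns

A componentwise maximal column of $F$ gives a separating set with one lower bound for each of its nonzero components. At a basic solution, the dependence on sparsity is logarithmic.

**Proposition 4**
*If $\lambda$ is a basic solution of $M^u_{LP}$ that is not integral, then $2^\tau\le2s+d+1$.*

**Proof**
We may assume $\tau\ge1$. For $v\ge1$ let $F_{iv}=\{q\in F:q_i=v\}$, and suppose that this set is nonempty. The vector $\lambda'$ defined by $\lambda'_q=[q_i=v]\lambda_q$ has $F_{iv}$ as its set of fractional columns. If $B$ separates $\lambda'$, then the function $[q_i=v]\chi_B$, of order at most $|B|+1$, has a fractional sum under $\lambda$. Lemma 2 gives $\tau(\lambda')\ge\tau-1$, and Lemma 3 then gives $|F_{iv}|\ge2^{\tau-1}$.

Since $\sum_{i,v}|F_{iv}|=sN$, at most $2sN/2^\tau$ of the sets $F_{iv}$ are nonempty. On $F$, every row of order at most one is a linear combination of their indicators and the constant 1. The master columns indexed by $F$ are basic, hence linearly independent. Comparing ranks,

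$$
N\le1+\frac{2sN}{2^\tau}+d .
$$

If $2^\tau\le2s$ there is nothing to prove. Otherwise $N\ge2^\tau$ yields

$$
d+1\ \ge\ N\Big(1-\frac{2s}{2^\tau}\Big)\ \ge\ 2^\tau-2s .\qquad∎
$$

### 2.2 A bound based on the basis determinant

For a prime $p$, let $\kappa_p$ be the dimension of the kernel of $H$ over the field $\mathbb F_p$. It equals the number of diagonal entries of the Smith normal form of $H$ that are divisible by $p$. Hence $p^{\kappa_p}$ divides $\Delta$, and $\kappa_p\le\log\Delta$.

**Proposition 5**
*Let $\lambda$ be a basic solution of $M^u_{LP}$ that is not integral, and let $p$ be any prime dividing $D$. Then, for every integer $r\ge1$,*

$$
\sum_{j=r+1}^{\tau}\binom\tau j\ \le\ \kappa_p+d_r. \tag{1}
$$

*In particular $2^\tau-\tau-1\le\kappa_p+d$, and so $2^{\tau-1}\le\log\Delta+d+1$.*

**Proof**
Let $w=D\lambda$ and $\lambda'=w/p$. By the minimality of $D$, the vector $\lambda'$ is not integral. As it is an integer multiple of $\lambda$, its fractional columns lie in $F$, and $t=\tau(\lambda')\ge\tau$. It suffices to prove (1) with $t$ in place of $\tau$.

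Let $B$ separate $\lambda'$, with $|B|=t$. For $S\subseteq B$, define $u_S\in\mathbb F_p^F$ by $u_S(q)=w_q\chi_S(q)\bmod p$. For every integer valued $g$,

$$
\langle g,u_S\rangle=0\ \text{ in }\mathbb F_p\quad\Longleftrightarrow\quad\sum_qg(q)\chi_S(q)\lambda'_q\in\mathbb Z. \tag{2}
$$

Take $g=\chi_{B\setminus S'}$ with $S'\subseteq B$. Since no proper subset of $B$ separates $\lambda'$, the product in (2) is nonzero exactly when $S'\subseteq S$. If the subsets are ordered by size, these products form a triangular matrix with nonzero diagonal. So the vectors $u_S$ are linearly independent.

Let $U$ be the span of the $u_S$ with $|S|\le t-r-1$. Its dimension is $\sum_{j=r+1}^t\binom tj$. If a row $g$ has order at most $r$, then $g\chi_S$ has order at most $t-1$ for each such $S$. By Lemma 2 and (2), this row vanishes on $U$. Imposing the other $d_r$ rows lowers the dimension by at most $d_r$. The remaining vectors, extended by zeros to the other basic variables, lie in the kernel of $H$ over $\mathbb F_p$. This proves (1). The last assertions follow from the case $r=1$ and from $\tau\le2^{\tau-1}$. ∎

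For example, when $d=0$, two bounds suffice as soon as one prime $p$ dividing $D$ satisfies $p^4\nmid\Delta$. More generally, if every row has order at most $r$ and $\kappa_p\le r+2$, then $r+1$ bounds suffice.

The gain over $\delta$ can be arbitrarily large. Take as columns the edges of two disjoint cycles of odd length $l$, with one partitioning row per vertex and all weights equal to $\frac12$. Then $f=l$, while $s=2$, $\Delta=4$ and $d=0$.

**The bounds are attained**

Let $t\ge2$ and $t+1\le n\le2^t-1$. Choose a set $\mathcal A$ of $n$ nonzero vectors of $\{0,1\}^t$ that contains the unit vectors and the all-ones vector. Each $x\in\{0,1\}^t$ defines a column with components

$$
y_a(x)=\Big(\sum_{j}a_jx_j\Big)\bmod2,\qquad a\in\mathcal A. \tag{3}
$$

Give each of these $2^t$ columns the weight $\frac12$. The master has three kinds of rows:

- the convexity row, with right-hand side $2^{t-1}$;
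- a linking row $y_a$ for each $a\in\mathcal A$, with right-hand side $2^{t-2}$;
- a branching row $x^a=\prod_{j:a_j=1}[x_j\ge1]$ for each nonzero $a\notin\mathcal A$, with the integer right-hand side $2^{t-|a|-1}$, where $|a|=\sum_j a_j$.

All rows hold with equality. As a real multilinear polynomial, $y_a$ is $(-2)^{|a|-1}x^a$ plus terms of lower degree. The rows are therefore triangular in the monomial basis, and $\lambda$ is basic. In particular no branching row has order at most one, so $d=2^t-1-n$.

Fewer than $t$ bounds define either the empty set or an affine subspace of $\mathbb F_2^t$ of even cardinality, whereas $t$ bounds isolate a column. Thus $\tau=t$. Also $f=2^{t-1}$ and $s=n/2$. The rows have rank $1+t+d$ modulo 2, so $\kappa_2=n-t$. Hence

$$
2^\tau\ =\ 2f\ =\ 2s+d+1\ =\ \kappa_2+d+\tau+1 .
$$

Lemma 3, Proposition 4 and the case $r=1$ of (1) are thus tight simultaneously, for every $d$ from $0$ to $2^t-t-2$. In particular, $\delta$ cannot be lowered at $f=2^{t-1}$ without information beyond $f$.

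## 3 Finding a Smallest Separating Set

### 3.1 A short list of candidates

We solve a more general problem. Let $T$ be any finite set of component bounds, with rational costs $\omega_\beta\ge0$, and let $\omega(B)=\sum_{\beta\in B}\omega_\beta$. For instance, a bound that is already modelled in the pricing problem may be given cost zero. In this section $\chi_B$ is viewed as a vector of $\{0,1\}^F$.

**Proposition 6**
*Given $F$, $T$ and $\omega$, one can compute in polynomial time a list of at most $1+\frac12N\log N$ subsets of $T$ with the following property. Let $\lambda$ be any vector whose fractional columns lie in $F$ and which is separated by some subset of $T$. Then the list contains a separating set, and the first one has minimum cost among all separating subsets of $T$.*

By Lemma 2, the choice $T=T_F$ with unit costs gives Proposition 1(i). The length of the list is controlled by a lemma on lattices.

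**Lemma 7**
*Let $v_1,\dots,v_M\in\{0,1\}^N$, where $v_1$ is the all-ones vector and no $v_j$ is an integer combination of its predecessors. Then $M\le1+\frac12N\log N$.*

**Proof of Lemma 7**
By appending unit vectors that raise the rank, we may assume that the sequence spans $\mathbb Q^N$. Call $v_j$ a *pivot* if it lies outside the linear span of its predecessors. There are $N$ pivots. Let $\Lambda_j$ be the lattice generated by $v_1,\dots,v_j$, and let $\Pi_j$ be the sublattice generated by the pivots among them. The index $[\Lambda_j:\Pi_j]$ is finite, and equals 1 for $j=1$.

A pivot adds the direct summand $\mathbb Zv_j$ to both lattices and leaves the index unchanged. Any other vector enlarges only $\Lambda_j$, and so at least doubles the index. If $W$ is the matrix whose rows are the pivots, it follows that

$$
2^{M-N}\le[\Lambda_M:\Pi_M]\le[\mathbb Z^N:\Pi_M]=|\det W| .
$$

Replace each row $v\ne v_1$ of $W$ by $v_1-2v$. This multiplies $|\det W|$ by $2^{N-1}$ and produces a matrix with entries $\pm1$. Hadamard's inequality gives $|\det W|\le2^{1-N}N^{N/2}$, and the result follows. ∎

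**Proof of Proposition 6**
Start with $B_1=\emptyset$. Given $B_1,\dots,B_k$, let $\Lambda_k$ be the lattice generated by their indicators. The *candidates* at stage $k$ are the sets $B_j\cup\{\beta\}$ with $j\le k$ and $\beta\in T$. If all their indicators lie in $\Lambda_k$, stop. Otherwise let $B_{k+1}$ be a cheapest candidate whose indicator is not in $\Lambda_k$.

Lemma 7 bounds the final length $M$. There are at most $M|T|$ candidates at each stage. Testing one amounts to solving a system of linear Diophantine equations with 0-1 data, which takes polynomial time (Schrijver 1986, Chapter 5). So the procedure is polynomial.

The costs along the list are nondecreasing. Indeed, either $B_{k+1}$ extends $B_k$, or it was already an eligible candidate when $B_k$ was chosen. For $x\ge0$, the listed sets of cost at most $x$ thus form an initial segment $B_1,\dots,B_k$, and we put $\Lambda(x)=\Lambda_k$. Then

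$$
\omega(B_j\cup\{\beta\})\le x\quad\Longrightarrow\quad\chi_{B_j\cup\{\beta\}}\in\Lambda(x). \tag{4}
$$

Otherwise this set would be eligible at stage $k$, and $B_{k+1}$ would cost at most $x$.

We claim that $\chi_B\in\Lambda(\omega(B))$ for every $B\subseteq T$, and argue by induction on $|B|$. The claim holds for $B=\emptyset$. Let $B=B'\cup\{\beta\}$ with $\beta\notin B'$. By induction, $\chi_{B'}=\sum_jz_j\chi_{B_j}$ with integers $z_j$, where only sets with $\omega(B_j)\le\omega(B')$ occur. Multiplying componentwise by $\chi_\beta$ gives

$$
\chi_B=\sum_jz_j\,\chi_{B_j\cup\{\beta\}} .
$$

Each set on the right costs at most $\omega(B')+\omega_\beta=\omega(B)$, so (4) proves the claim.

Now let $B$ be a cheapest separating subset of $T$. Modulo 1, $\lambda(B)$ is an integer combination of values $\lambda(B_j)$ with $\omega(B_j)\le\omega(B)$. One of these values must be fractional. As the list is sorted by cost, its first separating set is optimal. ∎

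The proof uses nothing about the elements of $T$ except that each is a 0-1 test on columns. It applies equally to binary digits of components and to arcs of an underlying network, two other settings considered by Vanderbeck (2000).

**The list cannot be shortened**

**Proposition 8**
*For every $N=2^t$ with $t\ge1$, there is a set $F$ of $N$ binary columns with the following property. Any family that contains a minimum cardinality separating set for each non-integral $\lambda\in\mathbb Q_+^F$ has at least $1+\frac12N\log N$ members.*

**Proof**
Take the columns (3), with $\mathcal A$ consisting of all nonzero vectors. Let $L_k$ be the lattice generated by all $\chi_B$ with $|B|\le k$. Equivalently, $L_k$ is generated by the products of at most $k$ vectors $y_a$. We record three facts.

- $L_t=\mathbb Z^F$, because $t$ bounds isolate any column.
- $[\mathbb Z^F:L_1]=2^{1-N}N^{N/2}$, because the vectors $1-2y_a$, $a\in\mathbb F_2^t$, form a Hadamard matrix.
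- $2L_{k+1}\subseteq L_k$ for $k\ge1$, because $2y_ay_b=y_a+y_b-y_{a+b}$.

The members of the family with at most $k$ bounds must generate $L_k$. Suppose instead that some $\chi_B$ with $|B|\le k$ lies outside the lattice they generate. By the integer Farkas lemma (Schrijver 1986, Corollary 4.1a), some rational $\lambda$ has an integer product with every generator and a fractional product with $\chi_B$. Adding integers makes $\lambda$ nonnegative. Then $\tau(\lambda)\le k$, but no member with at most $k$ bounds separates $\lambda$, a contradiction.

Hence at least $N$ members have at most one bound. For $1\le k<t$, the members with exactly $k+1$ bounds generate the $\mathbb F_2$-vector space $L_{k+1}/L_k$, so there are at least $\log[L_{k+1}:L_k]$ of them. The total is at least

$$
N+\log[\mathbb Z^F:L_1]=1+\tfrac12N\log N.\qquad∎
$$

### 3.2 A randomized procedure

For a single $\lambda$ and unit costs, the lattice computations can be avoided. The work is then within polylogarithmic factors of $sN$, the number of nonzero entries of the fractional columns.

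**Proposition 9**
*Let $\lambda$ be rational, with $f$ a positive integer. Let $0<\varepsilon\le\frac12$ and $h=\lceil\log(\delta/\varepsilon)\rceil$. Once the nonzero values of each component on $F$ have been sorted, a minimum cardinality separating set can be found with probability at least $1-\varepsilon$ in $O(sN\delta^2h^2)$ arithmetic operations modulo $D$. Any set that the procedure returns is separating.*

**Proof**
For $j=1,\dots,\delta$ and $\beta\in T_F$, draw $r_{j\beta}$ independently and uniformly from the $2^h$ polynomials in $z$ of degree less than $h$ with 0-1 coefficients. Put

$$
\ell_j(q)=\sum_{\beta\in T_F}r_{j\beta}\,\chi_\beta(q),\qquad P_j(B)=\sum_{q\in F\cap Q(B)}\lambda_q\,\ell_1(q)\cdots\ell_j(q)\ \in\ \mathbb Q[z].
$$

Call a polynomial *fractional* if it is not in $\mathbb Z[z]$. Then $P_0(B)$ is fractional exactly when $B$ separates, and

$$
P_j(B)=\sum_{\beta\in T_F}r_{j\beta}\,P_{j-1}(B\cup\{\beta\}). \tag{5}
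$$

The procedure finds the least $k\le\delta$ for which $P_k(\emptyset)$ is fractional, and reports failure if there is none. Starting from $B=\emptyset$, for $j=k,\dots,1$ it adds to $B$ a bound $\beta$ for which $P_{j-1}(B\cup\{\beta\})$ is fractional. Such a bound exists by (5). The outcome is a separating set with at most $k$ elements.

To bound $k$, let $\{\beta_1,\dots,\beta_\tau\}\subseteq T_F$ separate $\lambda$, and put $S_j=\{\beta_{j+1},\dots,\beta_\tau\}$. Then $P_0(S_0)$ is fractional. Condition on the draws of rounds $1,\dots,j-1$, suppose that $P=P_{j-1}(S_{j-1})$ is fractional, and fix all $r_{j\beta}$ with $\beta\ne\beta_j$.

At most one value of $r_{j\beta_j}$ puts $P_j(S_j)$ in $\mathbb Z[z]$. Indeed, by (5), two such values $r\ne r'$ would give $(r-r')P\in\mathbb Z[z]$. The leading coefficient of $r-r'$ is $\pm1$, so division would give $P\in\mathbb Z[z]$. It follows that $P_\tau(\emptyset)$ is fractional, and hence $k\le\tau$, with probability at least $1-\tau2^{-h}\ge1-\varepsilon$.

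For the operation count, multiply $\lambda$ by $D$ and work modulo $D$. Cumulative sums over the sorted values of each component give all $\ell_j(q)$ in $O(sN\delta h)$ operations. The products $\lambda_q\ell_1(q)\cdots\ell_j(q)$ take $O(N\delta^2h^2)$ operations in total, and are stored. For given $B$ and $j$, cumulative sums give all $P_{j-1}(B\cup\{\beta\})$ in $O(sN\delta h)$ operations, and this is done at most $\delta$ times. Finally, $sN\ge N-1\ge N/2$. ∎

### 3.3 Breaking ties by fractionality

In his implementation, Vanderbeck (2000) selects among the smallest sets one whose weight has fractional part closest to $\frac12$. This additional requirement is hard to meet exactly.

**Proposition 10**
*Deciding whether some minimum cardinality separating set has $\lambda(B)\equiv\frac12\pmod1$ is W[2]-hard for the parameter $\tau$, even for binary columns. In particular, it has no polynomial algorithm unless FPT = W[2].*

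**Proof**
Deciding whether at most $k$ of the sets $E_1,\dots,E_m$ cover $\{1,\dots,e\}$ is W[2]-hard for the parameter $k$ (Cygan *et al* 2015, Chapter 13). Add an element $0$ that belongs to no set. Let $\theta_0=\frac12$, and $\theta_a=1/(2e+2)$ for $a\ge1$. For each $a\in\{0,\dots,e\}$ and $x\in\{0,1\}^k$, create a column of weight $(-1)^{k-|x|}\theta_a$ with components

$$
q_{jl}=x_j\,[a\notin E_l],\qquad j=1,\dots,k,\quad l=1,\dots,m.
$$

Merge equal columns by adding their weights, and reduce all weights modulo 1. There are at most $2^k(e+1)$ columns.

Consider a set of bounds of the form $q_{jl}\ge1$. If some index $j$ does not occur in it, the terms with $x_j=0$ and $x_j=1$ cancel, and its weight is an integer. The set $\{q_{1l_1}\ge1,\dots,q_{kl_k}\ge1\}$ has weight congruent to

$$
\tfrac12+\frac{\nu}{2e+2}\ \in\ [\tfrac12,1),
$$

where $\nu$ counts the elements of $\{1,\dots,e\}$ not covered by $E_{l_1},\dots,E_{l_k}$. By Lemma 2, $\tau=k$. By Lemma 3, complementing bounds in a smallest separating set changes its weight modulo 1 at most in sign. So the value $\frac12$ is attained exactly when a cover exists. ∎

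## 4 Branching on a Sparsest Hyperplane

For general integer columns, Vanderbeck's model of a set $B$ with $|B|\ge2$ adds $|B|+1$ binary variables to the pricing problem. His model of a halfspace $\gamma q\ge\gamma_0$ adds one binary variable and one inequality. However, his existence proof for $\gamma$ controls neither its support nor its entries. We control both, by a deterministic weighted form of the isolation arguments used in identity testing (compare Klivans and Spielman 2001).

**Proposition 11**
*Let $\lambda$ be rational, with $f$ a positive integer, and let $I$ be the set of components used by a separating set. One can compute in polynomial time $(\gamma,\gamma_0)\in\mathbb Z^{n+1}$ such that $\gamma$ has support $I$, $|\gamma_i|\le f$ for $i\in I$, and $\sum_{q:\gamma q\ge\gamma_0}\lambda_q$ is fractional. Conversely, the normal vector of any halfspace of fractional weight has at least $\tau$ nonzero entries.*

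**Proof**
The converse is Lemma 2, applied to $g(q)=[\gamma q\ge\gamma_0]$.

For $y\in\mathbb N^I$, let $\phi_y$ be the fractional part of $\sum_{q:q_I=y}\lambda_q$, and let $Y=\{y:\phi_y>0\}$. Then $Y\ne\emptyset$ and $\sum_y\phi_y\le f$. Choose $y^*\in Y$ for which $\theta=\phi_{y^*}$ is least. Assign each other $y\in Y$ to the last index of $I$ at which it differs from $y^*$.

Choose the entries $\gamma_i\in\{\pm1,\dots,\pm f\}$ in increasing order of $i\in I$. If $y$ is assigned to $i$, the equation $\gamma y=\gamma y^*$ involves no later entry. Given the earlier entries, it holds for at most one value of $\gamma_i$. We can therefore choose $\gamma_i$ so that the points satisfying their equation carry at most a fraction $1/(2f)$ of the $\phi$-weight assigned to $i$. Since $f\le N$, this takes polynomial time. In the end,

$$
C=\sum_{y\in Y\setminus\{y^*\}:\ \gamma y=\gamma y^*}\phi_y\ \le\ \frac{f-\theta}{2f}\ <\ \frac12 .
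$$

Either $C=0$, or $\theta\le C<\frac12$ by the choice of $y^*$. In both cases $0<\theta+C<1$. The columns with $\gamma q=\gamma y^*$ have total weight congruent to $\theta+C$. This weight is the difference between those of the halfspaces with $\gamma_0=\gamma y^*$ and $\gamma_0=\gamma y^*+1$, so one of the two is fractional. ∎

**The entries must grow polynomially with $f$**

The bound $f$ cannot be replaced by a polylogarithmic one, even for $n=2$. We use the switching polynomials of discrete tomography (Hajdu and Tijdeman 2001). For an integer $R\ge1$, form over $\mathbb F_2$ the product of the binomials $1+x^by^{-a}$, where $(a,b)$ ranges over the nonzero integer points of $[-R,R]^2$. This Laurent polynomial is nonzero, and its exponent vectors lie in a square of side $O(R^3)$. Translate them into $\mathbb N^2$ and give each the weight $\frac12$, so that $f=O(R^6)$.

For each such $(a,b)$, the substitution $x=z^a$, $y=z^b$ annihilates the polynomial. Hence every line $aq_1+bq_2=c$ contains an even number of columns. A halfspace of fractional weight therefore requires $\max_i|\gamma_i|>R=\Omega(f^{1/6})$. We do not know the correct exponent between $\frac16$ and $1$.

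## 5 Further Remarks

The algorithms can be applied to the restriction of $\lambda$ to any class of columns that meets $F$. In a nested scheme such as that of Vanderbeck (2011), they return the fewest additional bounds that define a subclass of fractional weight. By Lemma 3, these bounds may then be oriented freely.

Our results concern the separation of one master solution, given in exact arithmetic. They do not bound the size of the branch-and-price tree, and we have not tested them computationally. Vanderbeck (2000) found that one or two bounds were enough on all his test problems, far fewer than his theory guaranteed. Propositions 4 and 5 give conditions under which such small sets must exist. Whether always branching on a smallest set also leads to small trees is a separate question.

## References

Buna-Marginean A., V. Cheval, M. Shirmohammadi and J. Worrell (2024). On Learning Polynomial Recursive Programs. *Proceedings of the ACM on Programming Languages*, **8** (POPL). arXiv:2310.14725.

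Cygan M., F.V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk and S. Saurabh (2015). *Parameterized Algorithms*. Springer.

da Silva R.F.F. and R.C.S. Schouery (2023). Solving Cutting Stock Problems via an Extended Ryan-Foster Branching Scheme and Fast Column Generation. arXiv:2308.03595.

Frankl P. and J. Pach (1983). On the Number of Sets in a Null t-Design. *European Journal of Combinatorics*, **4**, 21-23.

Hajdu L. and R. Tijdeman (2001). Algebraic Aspects of Discrete Tomography. *Journal für die reine und angewandte Mathematik*, **534**, 119-128.

Hojny C., M. Besançon, K. Bestuzheva *et al* (2025). The SCIP Optimization Suite 10.0. arXiv:2511.18580.

Kiefer S., A.S. Murawski, J. Ouaknine, B. Wachter and J. Worrell (2013). On the Complexity of Equivalence and Minimisation for Q-Weighted Automata. *Logical Methods in Computer Science*, **9**(1). arXiv:1302.2818.

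Klivans A.R. and D. Spielman (2001). Randomness Efficient Identity Testing of Multivariate Polynomials. *Proceedings of the 33rd ACM Symposium on Theory of Computing*, 216-223.

Lübbecke M.E. and J. Desrosiers (2005). Selected Topics in Column Generation. *Operations Research*, **53**, 1007-1023.

Möller H.M. and B. Buchberger (1982). The Construction of Multivariate Polynomials with Preassigned Zeros. *Lecture Notes in Computer Science*, **144**, 24-31.

Raz R. and A. Shpilka (2005). Deterministic Polynomial Identity Testing in Non-Commutative Models. *Computational Complexity*, **14**, 1-19.

Ryan D.M. and B.A. Foster (1981). An Integer Programming Approach to Scheduling. In *Computer Scheduling of Public Transport*, A. Wren ed., North-Holland, 269-280.

Schrijver A. (1986). *Theory of Linear and Integer Programming*. Wiley.

Schützenberger M.P. (1961). On the Definition of a Family of Automata. *Information and Control*, **4**, 245-270.

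Tzeng W.-G. (1992). A Polynomial-Time Algorithm for the Equivalence of Probabilistic Automata. *SIAM Journal on Computing*, **21**, 216-227.

Vanderbeck F. (2000). On Dantzig-Wolfe Decomposition in Integer Programming and Ways to Perform Branching in a Branch-and-Price Algorithm. *Operations Research*, **48**, 111-128.

Vanderbeck F. (2011). Branching in Branch-and-Price: a Generic Scheme. *Mathematical Programming*, **130**, 249-294.

Vanderbeck F. and L.A. Wolsey (1996). An Exact Algorithm for IP Column Generation. *Operations Research Letters*, **19**, 151-159.
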